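# Recovering the Weights and Atoms of Logit Stick-Breaking Mixtures for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the latent structure of a logit stick-breaking mixture of continuation-ratio logits models can be learned from one ordinal response per subject. At a fixed covariate value the mixture is just another multinomial distribution, and both its weights and its atoms vary with the covariates. We prove that, outside a set of prior probability zero, the response probabilities on any open set determine all of the infinitely many weights and atoms, including their labels. With two or more continuous covariates, and with the truth drawn from the prior, the posterior for each component contracts at rate $n^{-1/2+\delta}$ for every $\delta>0$. This holds however small the covariate region is. The condition on the dimension cannot be removed: with one covariate, any given polynomial rate is unattainable on a sufficiently short interval.

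## 1 Introduction

Nonparametric Bayesian mixtures are a common tool for regression with ordinal responses, and their output is seldom confined to the response probabilities. Analysts also inspect the mixture weights and the component regression curves. A case in point is the general model of Kang and Kottas (2022), which combines a continuation-ratio logits kernel with the logit stick-breaking process (LSBP) of Rigon and Durante (2021). Their illustrations include posterior summaries of the leading weights and atoms over the covariate space.

It is not evident that the data can inform such summaries. A mixture of single-trial multinomial distributions is a single-trial multinomial distribution, so all the information must come from varying the covariates. But the weights and the atoms depend on the covariates through factors of exactly the same form, and infinitely many later components are available to offset a change in the first.

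Earlier work on mixtures of logistic regressions deals mostly with weights that do not depend on the covariates (Follmann and Lambert, 1991; Grün and Leisch, 2008; Fox et al., 2012; Do et al., 2025). Recently, Li et al. (2026) identified a finitely supported mixing distribution among all mixing distributions on a ball. For covariate-dependent weights, there are identification results and rates for finite mixtures of experts (Jiang and Tanner, 1999; Bariletto et al., 2026; Pham et al., 2026). For Dirichlet process mixtures with very smooth kernels, the general rates for the mixing distribution are logarithmic (Nguyen, 2013). Ascolani (2026) obtains the rate $n^{-1/2+\delta}$ for location mixtures when the truth has finitely many components. Horiguchi et al. (2022) study label switching and posterior uncertainty for stick-breaking weights with covariates.

To our knowledge, neither identification nor rates have been established when the truth has infinitely many components and both the weights and the atoms depend on the covariates. We obtain both for the LSBP mixture, under its original prior. The truth is drawn from the prior, as in Doob (1949). Some exceptional set is unavoidable, since the weights drop out of the likelihood when all the atoms coincide.

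The proofs adapt several existing ideas. Geometrically fast rational approximation forces unique continuation, a principle due to Beurling and Gonchar (see Ross and Shapiro, 2002). Identification from behavior at infinity goes back to Teicher (1963), and Fefferman (1994) used the complex poles of sigmoids to identify finite neural networks. We use a remote, very steep atom to read off the weights that precede it. The rate for the atoms comes from a random walk argument suggested by the entropy inequality of Kaimanovich and Vershik (1983).

The article is organized as follows. Section 2 describes the model and establishes identification. Section 3 gives the rates, and Section 4 concludes with a discussion. All proofs are in the Supplementary Material.

## 2 Identification of the general model

### 2.1 From building blocks to response probabilities

Let $Y\in\{1,\dots,C\}$, with $C\ge2$, let $x\in\mathbb R^d$, and put $\varphi(t)=e^t/(1+e^t)$. A vector $(a,b)\in\mathbb R^{1+d}$ defines a *predictor* $g(x)=a+b^Tx$, with slope $b=b_g$.

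Component $\ell$ has parameter $\theta_\ell=(\gamma_\ell,\beta_{1\ell},\dots,\beta_{C-1,\ell})$. The vector $\gamma_\ell$ defines the weight predictor $g_{0\ell}$, and $\beta_{j\ell}$ defines the atom predictor $g_{j\ell}$. Set

$$
S_K=\prod_{\ell\le K}\{1-\varphi(g_{0\ell})\},\qquad 
\omega_\ell=S_{\ell-1}\,\varphi(g_{0\ell}),\qquad 
W_{j\ell}=\omega_\ell\prod_{k=1}^{j-1}\{1-\varphi(g_{k\ell})\}.
$$

With the convention $\varphi(g_{C\ell})\equiv1$, the response probabilities under $\Theta=(\theta_1,\theta_2,\dots)$ are

$$
p_j(x)=\sum_{\ell=1}^\infty W_{j\ell}(x)\,\varphi(g_{j\ell}(x)),\qquad j=1,\dots,C. \tag{1}
$$

Under the prior $\Pi$, the $\gamma_\ell$ are i.i.d. $N(\gamma_0,\Gamma_0)$. Independently of them, and given $\psi=\{\mu_j,\Sigma_j\}$, the $\beta_{j\ell}$ are independent $N(\mu_j,\Sigma_j)$. All covariance matrices are positive definite. We allow any proper prior for $\psi$, including the normal-inverse-Wishart prior of Kang and Kottas (2022).

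We write $\mathcal G_K$ for the list of predictors in the first $K$ components, and $p_{jK}$ for the sum of the first $K$ terms in (1). Thus $0\le p_j-p_{jK}\le S_K$. Primes refer to a second sequence $\Theta'$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\|\cdot\|_U$ is the supremum over $U$ and, for vectors, over categories.

### 2.2 Model properties

Fix a ball $B(x_0,2R)$. By the strong law of large numbers, applied given $\psi$, there is a nonrandom $\lambda>0$ such that almost every $\Theta$ satisfies

$$
\sum_{g\in\mathcal G_K}|b_g|\le AK,\qquad \|S_K\|_{B(x_0,2R)}\le e^{-\lambda K},\qquad K\ge K_0, \tag{2}
$$

for some $A$ and $K_0$. These bounds allow the response probabilities to be extrapolated.

**Lemma 1.** *Let $\Theta$ and $\Theta'$ satisfy (2), and let $0<\rho\le R$. There are $M,\kappa>0$, depending only on $A,\lambda,K_0,\rho,R$, such that for all categories $j,j'$,*

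$$
\|p_j-p'_{j'}\|_{B(x_0,R)}\le M\,\|p_j-p'_{j'}\|_{B(x_0,\rho)}^{\kappa}.
$$

Two typical mixtures that agree on a ball therefore agree everywhere, and can be compared at infinity.

**Theorem 1.** *Let $d\ge1$. There is a Borel set $\Omega_0$, with $\Pi(\Omega_0)=1$, such that the following hold for all $\Theta,\Theta'\in\Omega_0$ and every nonempty open set $U\subset\mathbb R^d$.*

*(a) If $p=p'$ on $U$, then $\Theta=\Theta'$.*

*(b) If $p_j=p'_{\pi(j)}$ on $U$ for all $j$ and some permutation $\pi$, then $\pi(j)=j$ for $j\le C-2$.*

Part (a) needs no ordering constraint on the components. Part (b) shows that infinite mixing does not erase the order of the categories. The exception for the last two categories is a known symmetry of the kernel (Peyhardi et al., 2015).

### 2.3 Posterior inference

Draw $\Theta\sim\Pi$, draw i.i.d. covariates $X_i$ independently of $\Theta$, and draw the responses from (1). Let $\mathcal D_n=\{(X_i,Y_i):i\le n\}$. Probability statements refer to this joint distribution. Inside a posterior probability, $\Theta'$ is the variable of integration. We use one assumption on the design.

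**(D)** The covariates have a density bounded away from zero on a ball $B(x_0,2\rho_0)$. We write $\mathcal X=B(x_0,\rho_0)$.

**Corollary 1.** *Under (D), $\Pi(E\mid\mathcal D_n)\to\mathbf 1_E(\Theta)$ almost surely, for every Borel set $E$. In particular, the posterior is almost surely consistent for every $\theta_\ell$.*

The response probabilities are almost surely infinitely differentiable, so they are learned quickly.

**Lemma 2.** *Under (D), $\Pi(\|p'-p\|_{\mathcal X}>n^{-1/2+\delta}\mid\mathcal D_n)\to0$ almost surely, for every $\delta>0$.*

How much of this rate passes to the parameters depends on the number of covariates.

## 3 Rates for the weights and atoms

### 3.1 Two or more covariates

The function $\varphi(g_{1m})$ has a pole along the complex hyperplane $\{g_{1m}=i\pi\}$, and its coefficient in (1) is $\omega_m$. When $d\ge2$, the restriction of $\omega_m$ to this hyperplane locally determines $\gamma_1,\dots,\gamma_m$. If $g_{1m}$ is steep, the hyperplane passes close to the real covariate region, and little precision is lost in reaching it. An infinite mixture contains atoms that are as steep as we please. This is the source of the first inequality below.

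**Proposition 1.** *Let $d\ge2$. There is a countable family $\mathfrak E$ of Borel sets with the following property. For almost every $\Theta$, and all $\ell$ and $\delta\in(0,1)$, there are $E\in\mathfrak E$ containing $\Theta$ and constants $M,\kappa>0$ such that, for all $\Theta'\in E$,*

$$
|\gamma_\ell-\gamma_\ell'|\le M\|p-p'\|_{\mathcal X}^{1-\delta},\qquad 
\max_j|\beta_{j\ell}-\beta'_{j\ell}|\le M\|p-p'\|_{\mathcal X}^{\kappa}.
$$

The exponent $\kappa$ may be small, and we improve it by counting. At polynomial precision in $n$, the prior effectively generates only $\exp\{O(\log^2n)\}$ regression functions. If the rest of the mixture could often absorb a perturbation of one atom, it could absorb many such perturbations in succession. That would generate too many functions, because of the following result. Write $\varphi_u(x)=\varphi(a+b^Tx)$ for $u=(a,b)$.

**Lemma 3.** *Let $d\ge2$, $q\ge1$ and $A\ge2$. Let $u_1,\dots,u_k$ be independent and uniform on $\mathcal U=\{u:|u|\le A,\ |b|\ge1/A\}$. With probability tending to one as $k\to\infty$, all real coefficients $m_{i\alpha}$ satisfy*

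$$
\Big\|\sum_{i\le k}\sum_{|\alpha|\le q}m_{i\alpha}\,\partial_u^\alpha\varphi_{u_i}\Big\|_{\mathcal X}\ge \exp(-k^{3/5})\max_{i,\alpha}|m_{i\alpha}|. \tag{3}
$$

Combining Lemma 2, Proposition 1 and Lemma 3 gives our main result.

**Theorem 2.** *Let $d\ge2$ and assume (D). For every $\ell\ge1$ and $\delta>0$,*

$$
\Pi\big(|\theta'_\ell-\theta_\ell|>n^{-1/2+\delta}\,\big|\,\mathcal D_n\big)\to0\quad\text{in probability.}
$$

The same rate follows for each weight function $\omega_\ell$ and each component regression curve, uniformly on bounded sets. The theorem includes binary responses.

### 3.2 A single covariate

Theorem 1 and Corollary 1 hold for $d=1$, but Theorem 2 does not.

**Theorem 3.** *Let $d=1$. For all $\kappa,\eta>0$ there is $\rho>0$ such that, for any covariate distribution on $[-\rho,\rho]$ and any (possibly randomized) estimators $\hat\gamma_n$,*

$$
\limsup_{n\to\infty}\Pr(|\hat\gamma_n-\gamma_1|\le n^{-\kappa})\le\eta .
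$$

A posterior draw is a randomized estimator, so the bound applies to the posterior. The obstruction is the self-similarity of stick-breaking. A good estimator of the first weight would yield good estimators for an order of $\log n$ further weights, and a regression function on a short interval does not hold that much information.

## 4 Discussion

The weights and atoms of the LSBP mixture can be estimated from single ordinal responses, and from two covariates onward they can be estimated at nearly the parametric rate. For each fixed component, label switching has vanishing posterior probability.

These conclusions depend on the truth being typical for the prior. They make no claim about a prescribed parameter sequence, or about a regression function that the mixture only approximates. Lemma 1 shows how strong this assumption is: a prior draw is determined everywhere by its values on any ball.

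Theorem 2 concerns a fixed component of the untruncated model. We have not obtained rates that are uniform in $\ell$, nor the exact exponent for one covariate on a given interval.

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* 5, 175–191.

Do, D., Do, L. and Nguyen, X. (2025). Strong identifiability and parameter learning in regression with heterogeneous response. *Electron. J. Statist.* 19, 131–203.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 507–555.

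Follmann, D. A. and Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference* 27, 375–393.

Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics* 166, 204–212.

Grün, B. and Leisch, F. (2008). Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *J. Classification* 25, 225–247.

Horiguchi, A., Chan, C. and Ma, L. (2022). A tree perspective on stick-breaking models in covariate-dependent mixtures. arXiv:2208.02806.

Jiang, W. and Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. *Neural Networks* 12, 1253–1258.

Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 457–490.

Kang, J. and Kottas, A. (2022). Structured mixture of continuation-ratio logits models for ordinal regression. arXiv:2211.04034.

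Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41, 370–400.

Peyhardi, J., Trottier, C. and Guédon, Y. (2015). A new specification of generalized linear models for categorical responses. *Biometrika* 102, 889–906.

Pham, T. M., Cao, T., Nguyen, V., Nguyen, H., Ho, N. and Rinaldo, A. (2026). Rethinking multinomial logistic mixture of experts with sigmoid gating function. arXiv:2602.01466.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rigon, T. and Durante, D. (2021). Tractable Bayesian density regression via logit stick-breaking priors. *J. Statist. Plann. Inference* 211, 131–142.

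Ross, W. T. and Shapiro, H. S. (2002). *Generalized Analytic Continuation*. American Mathematical Society.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 600–633.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

---

# Supplementary Material

Throughout, $M$ and $c$ denote positive constants that may change from line to line.

## S1 Analytic tools

### Clearing the poles

For $\bar x\in\mathbb R^d$, let $V=V(\bar x,r)=\{z\in\mathbb C^d:|z-\bar x|\le r\}$. For a predictor $g$ with slope $b$, define

$$
\operatorname{cost}(g)=\begin{cases}
0,& r|b|\le\pi/2,\\
2\exp\{r|b|-|g(\bar x)|\},& r|b|>\pi/2\ \text{ and }\ |g(\bar x)|\ge1+r|b|,\\
4r|b|,&\text{otherwise.}
\end{cases}
$$

In the third case we call $g$ *singular*, and its cost exceeds one. In all cases the cost is at most $4r|b|$. The following bounds hold on $V$.

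- In the first case $|\operatorname{Im}g|\le\pi/2$, so $|\varphi(\pm g)|\le1$.
- In the second case $|\operatorname{Re}g|\ge t:=|g(\bar x)|-r|b|\ge1$, so $|\varphi(\pm g)|\le(1-e^{-t})^{-1}\le e^{\operatorname{cost}(g)}$.
- In the third case $|g|\le1+2r|b|$, so $1$, $e^g$ and $1+e^g$ are bounded by $e^{\operatorname{cost}(g)}$.

Given a finite list of predictors, let $D$ be the product of $1+e^g$ over its singular members. Since $1-\varphi(g)=\varphi(-g)$, we obtain the following.

**(F1)** *We have $D\ge1$ on $\mathbb R^d$. If $F$ is a product, possibly empty, of factors $\varphi(\pm g)$ over distinct members of the list, then $DF$ is holomorphic near $V$. On $V$ it is bounded by the exponential of the total cost of the list.*

### Propagating smallness

The two-constants theorem (Ransford, 1995, Section 4.3) states the following. If a holomorphic function is bounded by $H$ on a plane domain, and by $H\epsilon\le H$ on part of the boundary, then it is bounded by $H\epsilon^{w(t)}$ at $t$. Here $w(t)$ is the harmonic measure of that part.

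For the disc $|t|<\varrho$ slit along $[-\varrho,0]$, the map $t\mapsto\sqrt{t/\varrho}$ onto a half-disc shows that the slit has harmonic measure at least $1-(4/\pi)\arctan\sqrt{|t|/\varrho}$. This gives the first statement below.

**(F2)** *Let $h$ be holomorphic and $\epsilon\le1$. If $|h|\le H$ for $|t|\le\varrho$ and $|h|\le H\epsilon$ on $[-\varrho,0]$, then $|h(t)|\le H\epsilon^{1-2\sqrt{|t|/\varrho}}$. If $|h|\le H$ on $V(\bar x,r)$ and $|h|\le H\epsilon$ on $B(\bar x,r)$, then $|h|\le H\epsilon^{1-\delta}$ on $V(\bar x,\delta^2r/8)$, for $\delta\in(0,1)$.*

For the second statement at a point $x+iy$ with $y\ne0$, apply the first to $t\mapsto h(x+ty/|y|)$ with $\varrho=r/2$.

## S2 Proofs of theoretical results

### S2.1 Proof of Lemma 1

Let $f=p_j-p'_{j'}$, $f_K=p_{jK}-p'_{j'K}$ and $r=\min\{\rho,\lambda/(64A)\}$. For $K\ge K_0$, the total cost of $\mathcal G_K$ and $\mathcal G_K'$ on any $V(\bar x,r)$ is at most $\lambda K/8$.

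Suppose $|f|\le\epsilon$ on $B(x_0,\rho')$, where $\epsilon>0$ and $\rho\le\rho'\le R$. We claim that $|f|\le M\epsilon^{1/4}$ on $B(x_0,\rho'+r/16)$. Since $|f|\le1$, we may assume that $K=\lfloor\lambda^{-1}\log(1/\epsilon)\rfloor\ge K_0$.

For a unit vector $\mathbf e$, take $\bar x=x_0+\rho'\mathbf e$ and $h(t)=(Df_K)(\bar x+t\mathbf e)$. By (F1), $|h|\le H:=3Ke^{\lambda K/8}$ for $|t|\le r$. Since $|f_K|\le3e^{-\lambda K}$ on $B(x_0,\rho')$, we also have $|h|\le He^{-\lambda K}$ on $[-r,0]$. By (F2) and $D\ge1$,

$$
|f_K(\bar x+t\mathbf e)|\le3Ke^{-3\lambda K/8},\qquad 0\le t\le r/16 .
$$

Adding the truncation error proves the claim. Finitely many applications of the claim prove the lemma. ∎

### S2.2 Proof of Theorem 1

Let $\Omega_0$ consist of the sequences that satisfy (2) for every ball, with constants depending on the ball, and that have two further properties along each coordinate axis. First, the slopes of all the predictors along the axis are linearly independent over $\mathbb Q$. Second, the positive slopes of the weight predictors have infinite sum. This is a Borel set of probability one.

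Suppose $p_j=p'_{\pi(j)}$ on $U$ for all $j$. By Lemma 1, this holds on $\mathbb R^d$. Fix an axis and write the predictors of $\Theta$ along it as $g_i(t)=a_i+b_it$. Put

$$
u_i=e^{-|b_i|t},\qquad c_i=e^{-a_i\operatorname{sign}(b_i)},\qquad v_i=\frac{c_iu_i}{1+c_iu_i}.
$$

Then $\varphi(g_i)=v_i$ if $b_i<0$, and $\varphi(g_i)=1-v_i$ if $b_i>0$.

*Expansion at infinity.* Each $p_{jK}$ is a power series in finitely many $u_i$, convergent for large $t$. The product $S_K$ is divisible by $u_i$ for each of its predictors with positive slope. Hence (1) defines a formal power series $P_j$ in all the $u_i$.

A monomial $\prod u_i^{k_i}$ equals $e^{-\nu t}$, with exponent $\nu=\sum k_i|b_i|$. Distinct monomials have distinct exponents. For any $N$ and all large $K$, the terms of (1) beyond $K$ contain only exponents greater than $N$, and their sum is at most $S_K(t)=o(e^{-Nt})$. Thus $P_j$ is the asymptotic expansion of $p_j$ as $t\to\infty$. In particular, the function $p_j$ determines the exponents that occur in $P_j$ and their coefficients.

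*Dependence on one variable.* For each $i$, we can write $P_j=F_{ji}+G_{ji}v_i$, where $F_{ji}$ and $G_{ji}$ do not involve $u_i$. From (1) we read off three facts.

1. If $i$ is the atom predictor $(j,\ell)$, then $G_{ki}=0$ for $k<j$, and $G_{ji}=-\operatorname{sign}(b_i)W_{j\ell}$. The latter involves exactly $\ell+j-1$ variables.
2. If $i$ is the $\ell$th weight predictor, then $G_{1i}$ involves infinitely many variables, including those of all the atom predictors $(1,m)$ with $m\ge\ell$.
3. The sets of variables involved in $P_1,\dots,P_{C-1}$ are strictly increasing, and $P_C$ involves the same variables as $P_{C-1}$.

*Matching the variables.* For each $i$, some $G_{ji}$ is nonzero. So there is $\nu$ such that all the exponents $\nu+k|b_i|$, $k\ge1$, occur in $P_j$. They also occur in $P'_{\pi(j)}$, and so have nonnegative integer coordinates with respect to the rationally independent numbers $|b'_{i'}|$. Taking differences shows that $|b_i|$ has integer coordinates. Letting $k\to\infty$ shows that they are nonnegative.

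By symmetry, $\{|b_i|\}$ and $\{|b'_{i'}|\}$ generate the same additive semigroup. Each is the set of irreducible elements of this semigroup, so the two sets are equal. We may therefore use the same variables for both sequences, and $P_j=P'_{\pi(j)}$ as formal series. The coefficients at $\nu+2|b_i|$ and $\nu+|b_i|$ have ratio $-c_i$, so the $v_i$ also agree.

Fact 3 now gives (b). For (a), let $\pi$ be the identity. By facts 1 and 2, the atom predictor $(j,\ell)$ corresponds to the same variable $i$ in both sequences, and

$$
\operatorname{sign}(b_i)W_{j\ell}=\operatorname{sign}(b_i')W'_{j\ell}.
$$

Both $W_{j\ell}$ and $W'_{j\ell}$ are positive functions of $t$, so the signs agree. Hence $g_{j\ell}=g'_{j\ell}$ and $\omega_\ell=\omega'_\ell$ on the axis, for all $j\geq1$ and $\ell$. The weights determine the $g_{0\ell}$ recursively. Using all $d$ axes gives $\Theta=\Theta'$. ∎

### S2.3 Proof of Corollary 1

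By (D) and the strong law, the continuous function $p|_{\mathcal X}$ is almost surely a measurable function of the infinite data sequence. The Borel map $\Theta\mapsto p|_{\mathcal X}$ is injective on $\Omega_0$. An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Section 15.A). Hence $\Theta$ is almost surely a measurable function of the data, and martingale convergence gives the result. ∎

### S2.4 Proof of Lemma 2

Every derivative of $\varphi$ is bounded in modulus by a constant multiple of $\varphi$. Under (2), a derivative of order $s$ of the $\ell$th term in (1) is therefore $O(\ell^se^{-\lambda\ell})$. So $p$ is almost surely infinitely differentiable.

Fix an integer $s>d/\delta$. Let $E_A$ be the set of sequences for which $p$ has $C^s$ norm at most $A$ on $B(x_0,2\rho_0)$. Take a Lipschitz kernel $\mathsf k$ of order $s$ supported in the unit ball. With $h=n^{-1/(2s)}$ and $f_X$ the covariate density, put

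$$
\hat p_j(x)=\frac1{nh^d}\sum_{i\le n}\frac{\mathbf 1(Y_i=j)}{f_X(X_i)}\,\mathsf k\Big(\frac{x-X_i}{h}\Big),\qquad x\in\mathcal X .
$$

On $E_A$, the bias is $O(h^s)=O(n^{-1/2})$. By Hoeffding's inequality on a grid of polynomial size, the stochastic error is uniformly at most $h^{-d}n^{-1/2}\log n$, except with probability $O(n^{-2})$.

The events $\{\Theta\in E_A,\ \|\hat p-p\|_{\mathcal X}>n^{-1/2+\delta}/2\}$ thus have summable probabilities. Almost surely, only finitely many occur, and their conditional probabilities given $\mathcal D_n$ tend to zero. Almost every $\Theta$ lies in $E_A$ for some integer $A$, and then $\Pi(E_A\mid\mathcal D_n)\to1$. The triangle inequality completes the proof. ∎

### S2.5 Proof of Proposition 1

Let $\sigma(g,\tilde g)\in[0,1]$ be the sine of the angle between the slopes of $g$ and $\tilde g$. It satisfies the triangle inequality. Given $V(\bar x,r)$ and constants $\tau,\lambda,A,K_0$, let $E$ be the set of sequences such that, for all $K\ge K_0$,

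$$
\sum_{g\in\mathcal G_K}\operatorname{cost}(g)\le\tau K,\qquad 
\|S_K\|_{B(\bar x,r)}\le e^{-\lambda K},\qquad 
\sum_{g\ne\tilde g\in\mathcal G_K}\sigma(g,\tilde g)^{-1/2}\le A^2K^2. \tag{S1}
$$

**Lemma S1.** *Let $d\ge2$, $\delta\in(0,1/4)$, $s=\delta^2/8$, $\lambda>0$ and $A\ge1$. The following holds whenever $\tau$ is small enough in terms of $d,\delta,\lambda,A$.*

*Let $\Theta\in E$, and suppose that any three of its coefficient vectors are linearly independent. Suppose that an atom predictor $g_*=g_{jm}$ has slope $|b_*|\ge4\pi/(sr)$, and that its zero set $\mathcal H\subset\mathbb R^d$ meets $B(\bar x,sr/4)$. Then there are a constant $M$ and a neighborhood $\mathcal O$ of $\Theta$ in the product topology such that, if $\Theta'\in E\cap\mathcal O$ and $\|p-p'\|_{B(\bar x,r)}\le\epsilon$,*

$$
|\beta_{jm}-\beta'_{jm}|\le M\epsilon^{1-2\delta}.
$$

*If $j=1$, then also $\max_{h\le m}|\gamma_h-\gamma'_h|\le M\epsilon^{1-4\delta}$.*

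*Proof.* We may take $\epsilon>0$. Constants may depend on $\Theta$ and on the fixed quantities in the statement, but not on $\Theta'$, $K$ or $\epsilon$.

Let $\mathcal P$ be a ball of radius $sr/2$ in $\mathcal H$, centered at a point of $B(\bar x,sr/4)$, with the uniform distribution. "Half of $\mathcal P$" means a subset of probability at least $1/2$. For $y\in\mathcal P$, put

$$
z(y)=y+i\pi b_*/|b_*|^2 .
$$

Then $z(y)\in V(\bar x,sr)$ and $g_*(z(y))=i\pi$. Note that $g_*$ is singular.

*Step 1: the other denominators are not too small.* Let $g^K$ minimize $\sigma(\cdot,g_*)$ over $\mathcal G'_K$. Let $D_K^\circ$ be the product of $1+e^g$ over the singular members of $\mathcal G_K\setminus\{g_*\}$ and $\mathcal G_K'\setminus\{g^K\}$.

The gradient of a singular $g$ along $\mathcal H$ has length $|b_g|\sigma(g,g_*)\ge\sigma(g,g_*)/r$. Hence, with $M_d\geq1$ depending only on $d$,

$$
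\Pr_{y\in\mathcal P}(|g(y)|\le t)\le\frac{M_d\,t}{s\,\sigma(g,g_*)},\qquad 
|1+e^{g(z(y))}|\ge|1-e^{g(y)}|\ge\tfrac12\min\{1,|g(y)|\}. \tag{S2}
$$

So the mean of $\log^+(1/|1+e^{g(z(y))}|)$ is at most $\log\{2eM_d/(s\,\sigma(g,g_*))\}$.

Order either list by distance from $g_*$, as $\sigma_1\le\sigma_2\le\cdots$. The first $k$ members are within $2\sigma_k$ of one another. By (S1), $k(k-1)(2\sigma_k)^{-1/2}\le A^2K^2$, and so

$$
\sigma_k\ge\tfrac12\{(k-1)/(AK)\}^4 .
$$

Each list contributes at most $\tau K$ factors to $D^\circ_K$, and its nearest member is omitted. For $\tau\le1$, the mean of $\log^+(1/|D_K^\circ(z(y))|)$ is therefore at most

$$
2\tau K\{\log(4eM_d/s)+4\log(eA/\tau)\}.
$$

Take $\tau$ so small that this is at most $\delta\lambda K/4$. Then also $2\tau\le\delta\lambda/4$. By Markov's inequality,

$$
|D_K^\circ(z(y))|\ge e^{-\delta\lambda K/2}\quad\text{on half of }\mathcal P. \tag{S3}
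$$

*Step 2: some predictor of $\Theta'$ is nearly parallel to $g_*$.* Let $K\ge\max(K_0,m)$ satisfy $\epsilon\le e^{-\lambda K}$. Put $f_K=p_{jK}-p'_{jK}$. Let $\chi=1+e^{g^K}$ if $g^K$ is singular, and $\chi=1$ otherwise. The product in (F1) is $D=(1+e^{g_*})\chi D_K^\circ$.

Since $|f_K|\le3e^{-\lambda K}$ on $B(\bar x,r)$, (F1) and (F2) give

$$
|(Df_K)(z(y))|\le3Ke^{2\tau K}e^{-(1-\delta)\lambda K}.
$$

Every term of $Df_K$, except the one containing $\varphi(g_*)$, is $1+e^{g_*}$ times a holomorphic function. Hence $Df_K=-W_{jm}\chi D_K^\circ$ at $z(y)$. Moreover, $|W_{jm}(z(y))|\ge c$, because $|\varphi(\pm g)|\ge1/(1+e^{|\operatorname{Re}g|})$. With (S3), this gives

$$
|\chi(z(y))|\le Me^{-(1-2\delta)\lambda K}\quad\text{on half of }\mathcal P. \tag{S4}
$$

For large $K$ the bound is below $1/2$. Then $g^K$ is singular, and (S2) yields $\sigma(g^K,g_*)\le Me^{-(1-2\delta)\lambda K}$.

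*Step 3: that predictor has the right label.* By (S1), distinct members of $\mathcal G'_{K+1}$ are at distance at least $\{A(K+1)\}^{-4}$. By Step 2, there is thus a constant $K_1$ such that $g^{K+1}=g^K$ whenever $K\ge K_1$ and $\epsilon\le e^{-\lambda(K+1)}$.

No other predictor of $\Theta$ is parallel to $g_*$. We can therefore choose $\mathcal O$ so that $g^{K_1}=g'_{jm}$, so that $|g'_{jm}-g_*|\le1$ on $V(\bar x,r)$, and so that $\theta'_1,\dots,\theta'_m$ are bounded. The lemma is then trivial if $\epsilon>e^{-\lambda K_1}$.

Otherwise, fix $K=\lfloor\lambda^{-1}\log(1/\epsilon)\rfloor$, so that $g^K=g'_{jm}$, and let $v=g'_{jm}-g_*$. Since $|1-e^w|\ge|w|/4$ for $|w|\le1$, (S4) gives $|v(z(y))|\le M\epsilon^{1-2\delta}$ on half of $\mathcal P$. The real part is $v(y)$, and an affine function bounded on half of $\mathcal P$ obeys a comparable bound on all of $\mathcal P$. The imaginary part controls the slope of $v$ normal to $\mathcal H$. This proves the bound for $\beta_{jm}$.

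*Step 4: comparing residues.* Let $j=1$. Replace $g'_{1m}$ by $g_*$ in $p'_{1K}$, and call the new difference $\tilde f_K$. By Step 3, $|\tilde f_K|\le M\epsilon^{1-2\delta}$ on $B(\bar x,r)$.

Apply (F1) and (F2) to $(1+e^{g_*})D_K^\circ\tilde f_K$, whose value at $z(y)$ is $-(\omega_m-\omega'_m)D_K^\circ$. With (S3), we get

$$
|(\omega_m-\omega_m')(z(y))|\le MKe^{3\delta\lambda K/4}\epsilon^{(1-2\delta)(1-\delta)}\le M\epsilon^{1-4\delta}\quad\text{on half of }\mathcal P. \tag{S5}
$$

*Step 5: the residue determines the weights.* Write $\gamma=(\gamma_1,\dots,\gamma_m)$. We claim that, for some $c>0$ and all $\gamma'\ne\gamma$ close to $\gamma$, the inequality $|(\omega_m-\omega'_m)(z(y))|\le c|\gamma-\gamma'|$ does not hold on half of $\mathcal P$. After shrinking $\mathcal O$, this and (S5) finish the proof.

If the claim fails, it fails with $c=1/k$ along a sequence $\gamma^{(k)}\to\gamma$. Pass to a subsequence along which $(\gamma^{(k)}-\gamma)/|\gamma^{(k)}-\gamma|$ converges. The limit corresponds to real affine functions $v_1,\dots,v_m$, not all zero. For almost every $y$, the difference quotients converge to $\omega_m\Psi$ at $z(y)$, where

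$$
\Psi=v_m-\sum_{h\le m}\varphi(g_{0h})\,v_h .
$$

The points that lie in infinitely many of the sets concerned make up half of $\mathcal P$, so $\Psi(z(y))=0$ on half of $\mathcal P$. The entire function $\Psi\prod_{h\le m}(1+e^{g_{0h}})$ thus vanishes on the complex hyperplane $\{g_*=i\pi\}$.

Fix $h\le m$. The slopes of $g_*$ and $g_{0h}$ are not parallel, and any three coefficient vectors are independent. So there is a real $y$ with $g_*(y)=g_{0h}(y)=0$ and $g_{0k}(y)\ne0$ for all other $k\le m$. Take any real $w$ with $b_*^Tw=\pi$ and $b_{g_{0h}}^Tw\in\pi(2\mathbb Z+1)$. At $y+iw$, only the $h$th term of the entire function survives, so $v_h(y+iw)=0$. These vectors $w$ span $\mathbb R^d$, and hence $v_h=0$. This holds for every $h$, a contradiction. ∎

*Proof of the proposition.* Let $\mathfrak E$ consist of finite intersections of sets defined by (2) or (S1) with rational parameters, and of sets from a countable base of the product topology.

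Condition on $\psi$. The direction of a nondegenerate normal vector has a bounded density on the sphere. As $d\ge2$, $\sigma^{-1/2}$ is therefore integrable for two distinct predictors. A U-statistic with an integrable kernel converges almost surely (Serfling, 1980, Section 5.4), and pairs within one component contribute only $O(K)$. So the third condition in (S1) holds for some $A$. The linear independence in Lemma S1 also holds almost surely.

For the weights, apply Lemma S1 with $\delta/4$ in place of $\delta$. Take a rational $\bar x$ in the interior of $\mathcal X$, a value of $\lambda$ valid on $\mathcal X$, and a corresponding $\tau$. Choose $r$ so small that $B(\bar x,r)\subset\mathcal X$ and the first condition in (S1) holds. This is possible by (2), since $\operatorname{cost}(g)\le4r|b_g|$. The vectors $\beta_{1m}$, $m\ge\ell$, are almost surely dense in $\mathbb R^{1+d}$. One of them meets the requirements on $g_*$, and Lemma S1 gives the first inequality.

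For the atoms, take $g_*=g_{j\ell}$, and apply Lemma S1 with $\delta=1/8$ and $\lambda=1$. Fix a rational $r\ge4\pi/(s|b_*|)$. Let $\bar x\to\infty$ through rational points within distance $sr/4$ of $\mathcal H$.

For a predictor $g$ drawn from the prior given $\psi$, the variable $g(\bar x)$ is normal, with mean $O(|\bar x|)$ and variance at least $c|\bar x|^2$. Hence $\mathrm E\operatorname{cost}(g)\to0$, by dominated convergence, and $\mathrm E(g(\bar x)-r|b_g|)_+\to\infty$. Moreover,

$$
\|S_K\|_{B(\bar x,r)}\le\exp\Big\{-\sum_{h\le K}(g_{0h}(\bar x)-r|b_{g_{0h}}|)_+\Big\}.
$$

The strong law holds simultaneously for all rational $\bar x$ and $r$. So $\Theta$ satisfies (S1) for a sufficiently distant $\bar x$. Lemma S1 bounds $|\beta_{j\ell}-\beta'_{j\ell}|$ by a power of $\|p-p'\|_{B(\bar x,r)}$, and Lemma 1 bounds that by a power of $\|p-p'\|_{\mathcal X}$. Intersecting the finitely many sets used completes the proof. ∎

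### S2.6 Proof of Lemma 3

Call $\sum_{|\alpha|\le q}m_\alpha\partial_u^\alpha\varphi_u$ a *jet* at $u$, and call it *normalized* if $\max|m_\alpha|=1$. A jet has the form $\sum_{i\le q}P_i(x)\varphi^{(i)}(a+b^Tx)$. The $P_i$ are polynomials of degree at most $q$, and they all vanish only if all the $m_\alpha$ do. Put $\eta=\exp(-k^{3/5})$.

We use the standard reduction to distances from a subspace (Rudelson and Vershynin, 2008). If (3) fails, a normalized jet at some $u_i$ lies within $\eta$ of the span of the jets at the other points. That span has dimension at most $M_0k$, where $M_0$ is the number of multi-indices. By a union bound, it suffices to prove the following for large $k$.

> For any subspace $\mathcal L\subset L^2(\mathcal X)$ of dimension at most $M_0k$, the set $\mathcal F$ of $u\in\mathcal U$ having a normalized jet within $\eta$ of $\mathcal L$ has probability at most $k^{-2}$.

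Here $\mathcal X$ carries the uniform distribution. Suppose this fails for arbitrarily large $k$. Let $J=\lceil(2M_0k)^{1/2}\rceil$. Call a quantity *negligible* if it is at most $e^{MJ\log k}\eta^c$, with $M,c>0$ independent of $k$. Negligible quantities tend to zero.

*A small combination.* By Fubini's theorem, the slopes $b$ for which $\{a:(a,b)\in\mathcal F\}$ has length at least $ck^{-2}$ form a set of volume at least $ck^{-2}$. The slopes within $\sigma$-distance $k^{-3}$ of a given slope have volume $O(k^{-3})$, and $Jk^{-3}=o(k^{-2})$. So we can choose slopes $b_1,\dots,b_J$ from this set that are $k^{-3}$-separated in $\sigma$. For each $b_i$, we can choose $k^{-3}$-separated intercepts $a_{i1},\dots,a_{iJ}$ with $(a_{is},b_i)\in\mathcal F$.

Since $J^2>\dim\mathcal L$, the projections onto $\mathcal L$ of the corresponding jets are linearly dependent. We obtain

$$
f=\sum_{i\le J}f_i,\qquad f_i=\sum_{s\le J}v_{is},\qquad \|f\|_{L^2}\le J^2\eta,
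$$

where $v_{is}$ is a jet at $(a_{is},b_i)$ with coefficients bounded by one. After relabeling, $v_{11}$ is normalized.

The function $f$ has Lipschitz constant at most $MJ^2$ on $\mathcal X$, so $\|f\|_{\mathcal X}$ is negligible. It is also holomorphic and bounded by $MJ^2$ on $V(x_0,\min\{\rho_0,1/A\})$. By (F2), $f$ is negligible on $V(x_0,4r)$ for a fixed $r\in(0,1)$.

*Isolating one slope.* We separate the slopes by differentiation, as is classical for ridge functions (Diaconis and Shahshahani, 1984). If $w\perp b_i$, then $\partial_w^{q+1}f_i=0$. Let $\mathbf e=b_1/|b_1|$. For $i\ge2$, choose $w_i\perp\mathbf e$ with $\mathbf e-w_i\perp b_i$ and $|w_i|\le k^3$.

The operator $(\partial_{\mathbf e}^{q+1}-\partial_{w_i}^{q+1})^{q+1}$ is divisible by $\partial_{\mathbf e-w_i}^{q+1}$, so it annihilates $f_i$. On $f_1$ and its derivatives it acts as $\partial_{\mathbf e}^{(q+1)^2}$. The product of these operators over $i\ge2$ maps $f$ to $\partial_{\mathbf e}^{N}f_1$, where $N=(q+1)^2(J-1)$. Cauchy's estimates lose a factor of at most $(MNk^3)^N$. Hence $\partial_{\mathbf e}^Nf_1$ is negligible on $B(x_0,2r)$.

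*Isolating one intercept.* For $y\in B(x_0,r)$, let $F_y(t)$ be $f_1(y+t\mathbf e)$ minus its Taylor polynomial of degree $N-1$ at $t=0$. Then $F_y$ is negligible on $[-r,r]$. Put

$$
D_y(t)=\prod_{s\le J}\{1+\exp(a_{1s}+b_1^Ty+|b_1|t)\}^{q+1}.
$$

The function $D_yF_y$ is entire, and is bounded by $e^{MJ}$ on any fixed disc. By the two-constants theorem in a larger disc slit along $[-r,r]$, it is negligible on any fixed disc.

Consider the $q+1$ points $t$ at which $a_{11}+b_1^Ty+|b_1|t$ equals $i\pi,3i\pi,\dots,(2q+1)i\pi$. They lie in a fixed disc. On the circles of radius $k^{-3}/(2|b_1|)$ around them, $|D_y|\ge e^{-MJ\log k}$, so $F_y$ is negligible there. Inside these circles, only $v_{11}$ contributes poles to $F_y$. By Cauchy's formula, the coefficients of the principal parts of $t\mapsto v_{11}(y+t\mathbf e)$ at these points are negligible.

Let $k\to\infty$ along a subsequence on which the location and coefficients of $v_{11}$ converge. The limit is a normalized jet whose principal parts at the $q+1$ points vanish, for every $y\in B(x_0,r)$. Let $P_i$ be its nonzero polynomial of largest index. Since $\varphi^{(i)}$ has poles of order exactly $i+1$, the polynomial $t\mapsto P_i(y+t\mathbf e)$ has $q+1$ zeros, and so vanishes. Thus $P_i=0$ on a ball, a contradiction. ∎

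### S2.7 Proof of Theorem 2

Let $\Theta'$ be drawn from the posterior given $\mathcal D_n$, conditionally independently of $\Theta$. For each $n$, the pair $(\Theta,\Theta')$ is exchangeable, with marginals $\Pi$. We must show that $\Pr(|\theta_\ell-\theta'_\ell|>n^{-1/2+\delta})\to0$, and we may take $\delta<1/2$.

Corollary 1 holds simultaneously for all $E\in\mathfrak E$. Hence Lemma 2 and Proposition 1 give the result for all the $\gamma_\ell$. For the atoms they give

$$
\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \Pr(|\beta_{j\ell}-\beta'_{j\ell}|>n^{-\kappa})=0. \tag{S6}
$$

Fix $\ell$ and argue by induction on $j$. Write $\beta=\beta_{j\ell}$, and let $\Xi$ collect all the other coordinates of $\Theta$. Since $\Xi$ almost surely determines $\psi$, the conditional density $\pi(\cdot\mid\Xi)$ of $\beta$ is normal.

The function $T_\Xi=p_j/W_{j\ell}-\varphi_\beta$ depends only on $\Xi$. The finitely many parameters in $W_{j\ell}$ already satisfy the theorem. With $\epsilon=n^{-1/2+\delta/2}$, Lemma 2 therefore shows that, with probability tending to one,

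$$
\|T_\Xi+\varphi_\beta-T_{\Xi'}-\varphi_{\beta'}\|_{\mathcal X}\le\epsilon. \tag{S7}
$$

Next, take $\lambda$ as in (2) and $K=\lceil3\lambda^{-1}\log n\rceil$. With probability tending to one, $S_K\le n^{-3}$ and $W_{j\ell}\ge1/n$ on $\mathcal X$, and the coefficients of the first $K$ components are bounded by $n$. Truncate at $K$ and round these coefficients to multiples of $n^{-5}$. This approximates $T_\Xi$ within $\epsilon$ by a member of a nonrandom set $\mathcal N_n$ of functions, with $\log|\mathcal N_n|\le M\log^2n$.

Put $\Delta=n^{-1/2+\delta}$, and suppose that $\Pr(|\beta-\beta'|>\Delta)$ is bounded away from zero along a subsequence. Let $\rho=n^{-\kappa}$. Let $\mathcal K$ be the event that (S7) holds and

- $\beta,\beta'\in\mathcal U$ and $\Delta\le|\beta-\beta'|\le\rho$;
- the densities $\pi(\cdot\mid\Xi)$ and $\pi(\cdot\mid\Xi')$ are bounded by $A$;
- $T_\Xi$ and $T_{\Xi'}$ are within $\epsilon$ of $\mathcal N_n$.

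This event is symmetric in the pair. By (S6), we can fix $A$ large and $\kappa\in(0,\delta/4)$ small so that $\Pr(\mathcal K)$ is bounded away from zero along the subsequence.

*A random walk.* Let $k=\lceil(\log n)^{3/2}\rceil$. Draw $\Xi_0$ from the prior and, independently, i.i.d. uniform points $u_1,\dots,u_k$ in $\mathcal U$. At step $i$, draw $(\xi',u_i')$ from the conditional law of $(\Xi',\beta')$ given $(\Xi,\beta)=(\Xi_{i-1},u_i)$. If $(\Xi_{i-1},u_i,\xi',u_i')\in\mathcal K$, move to $\Xi_i=\xi'$ with probability $\pi(u_i\mid\Xi_{i-1})/A$. In all other cases, set $\Xi_i=\Xi_{i-1}$.

Suppose $\Xi_{i-1}$ has the prior law. On the event of a move, the quadruple then has the law of $(\Xi,\beta,\Xi',\beta')$ restricted to $\mathcal K$, multiplied by $1/\{A\operatorname{vol}(\mathcal U)\}$. This measure is symmetric, so $\Xi_i$ again has the prior law. Each step is therefore a move with probability at least some constant $c_1>0$.

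Consequently, the set $I$ of moves has $|I|\ge c_1k/2$ with probability at least $c_1/2$. When $I$ is nonempty, summing (S7) over the moves gives

$$
\Big\|\sum_{i\in I}(\varphi_{u_i}-\varphi_{u_i'})-G\Big\|_{\mathcal X}\le(k+2)\epsilon,\qquad \Delta\le|u_i-u'_i|\le\rho\quad(i\in I), \tag{S8}
$$

for some $G$ that is a difference of two members of $\mathcal N_n$.

*Counting.* Fix $q\ge2$ with $\kappa(q+1)\ge1$. For fixed $G$ and $I$, let $\mathcal U_{G,I}$ be the set of $u\in\mathcal U^k$ that satisfy (3) and, for some $u_i'\in\mathcal U$, satisfy (S8).

Partition $\mathbb R^{1+d}$ into cubes of side $\rho$. Suppose that $u,\tilde u\in\mathcal U_{G,I}$, and that $u_i$ and $\tilde u_i$ lie in the same cube for every $i\in I$. Subtract the two instances of (S8), and expand each $\varphi_{u_i}-\varphi_{u_i'}-\varphi_{\tilde u_i}+\varphi_{\tilde u_i'}$ about $u_i$ to order $q$. The total remainder is $O(k\rho^{q+1})=O(k/n)$. By (3), every coefficient in the expansion is at most

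$$
Mk\epsilon\exp(k^{3/5})=\epsilon\,n^{o(1)}.
$$

Write $h=u_i'-u_i$, $\tilde h=\tilde u'_i-\tilde u_i$ and $w=\tilde u_i-u_i$. Up to numerical factors, the first-order and second-order coefficients are the entries of

$$
\tilde h-h\qquad\text{and}\qquad w\tilde h^T+\tilde hw^T+(\tilde h\tilde h^T-hh^T).
$$

The Frobenius norm of $w\tilde h^T+\tilde hw^T$ is at least $|w||\tilde h|\ge|w|\Delta$. Hence, for large $n$,

$$
|w|\le\epsilon\,n^{o(1)}/\Delta=n^{-\delta/2+o(1)}\le\rho^2 .
$$

Thus each choice of cubes confines every $u_i$, $i\in I$, to a ball of radius $\rho^2$. Only $O(\rho^{-d-1})$ cubes meet $\mathcal U$, so $\mathcal U_{G,I}$ has probability at most $(M\rho)^{|I|}$. The union over all $G$, and all $I$ with $|I|\ge c_1k/2$, has probability at most

$$
2^k\,e^{M\log^2n}\,(Mn^{-\kappa})^{c_1k/2}.
$$

This tends to zero, because $k\log n\ge(\log n)^{5/2}$. But by Lemma 3 and the random walk, the union has probability at least $c_1/2-o(1)$. The contradiction completes the induction. ∎

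### S2.8 Proof of Theorem 3

*Encoding the response probabilities.* Let $\lambda$ be as in (2) for the interval $[-1,1]$. Choose $A$ such that, with probability at least $1-\eta/2$, we have $\sum_{g\in\mathcal G_K}|b_g|\le AK$ for all $K$. Put $r=\min\{1,\lambda/(24A)\}$ and $K=\lceil5\lambda^{-1}\log n\rceil$, and let $\rho\le r/2$.

With probability at least $1-\eta/2-o(1)$, we have $S_K\le n^{-5}$ on $[-1,1]$, and the total cost of $\mathcal G_K$ on $V(0,r)$ is at most $\log n$. By (F1), the $C+1$ functions $D$ and $Dp_{jK}$ are then holomorphic and bounded by $n^2$ for $|z|\le r$.

Expand these functions in powers of $z/r$. Their coefficients are real and bounded by $n^2$. Truncate at degree $\lceil8\log n/\log(r/\rho)\rceil$, and round the coefficients to multiples of $n^{-6}$. The error on $[-\rho,\rho]$ is $O(n^{-6})$. Since $D\ge1$ there, the rounded coefficients determine $p$ to within $n^{-4}$.

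Let $Z$ be this list of coefficients, or a dummy symbol outside the event above. For large $n$, its entropy satisfies

$$
\operatorname{Ent}(Z)\le\zeta\log^2n,\qquad \zeta=\frac{65(C+1)}{\log(r/\rho)} .
$$

*Decoding successive weights.* Let $\pi_n=\Pr(|\hat\gamma_n-\gamma_1|\le n^{-\kappa})$. Fix $\Lambda>\mathrm E\log(1+e^{|a|+|b|})$, where $(a,b)\sim N(\gamma_0,\Gamma_0)$, and put $L=\lfloor\Lambda^{-1}\log n\rfloor$. With probability tending to one, $S_L\ge1/n$ on $[-1,1]$.

For $\ell\le L$, the shifted sequence $(\theta_\ell,\theta_{\ell+1},\dots)$ has law $\Pi$, and its response probabilities are $(p_j-p_{j,\ell-1})/S_{\ell-1}$. On the two events above, these can be computed to within $n^{-3}$ from $Z$ and $\theta_{<\ell}=(\theta_1,\dots,\theta_{\ell-1})$.

Project the computed values onto the probability simplex, simulate $n$ observations from them, and apply $\hat\gamma_n$. On the same events, the simulated sample is within $O(n^{-2})$ in total variation of a sample from the shifted sequence. So the output lies within $n^{-\kappa}$ of $\gamma_\ell$ with probability at least $\pi_n-\eta/2-o(1)$, uniformly in $\ell\le L$.

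Now make $Z$ and $\theta_\ell$ conditionally independent given $\theta_{<\ell}$, keeping their conditional marginals. Then $\gamma_\ell$ is normal and independent of the output, so the success probability is at most $Mn^{-\kappa}$. The conditional mutual information is the Kullback–Leibler divergence between the two joint laws. The data processing inequality gives

$$
I(Z;\theta_\ell\mid\theta_{<\ell})\ge\{\pi_n-\eta/2-o(1)\}\,\kappa\log n-O(1).
$$

By the chain rule, these quantities sum over $\ell\le L$ to at most $\operatorname{Ent}(Z)$. Therefore

$$
\limsup_{n\to\infty}\pi_n\le\eta/2+\zeta\Lambda/\kappa .
$$

Neither $r$ nor $\Lambda$ depends on $\rho$, and $\zeta\to0$ as $\rho\to0$. The right-hand side is thus at most $\eta$ for small $\rho$. ∎
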